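# Dimension-Free Pauli Error Estimation without Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the error rates of an $n$-qubit Pauli channel when every input is a product state and every qubit is measured separately. The best known guarantee, due to Flammia and O'Donnell, is $\ell_\infty$ error $\varepsilon$ from $O(\varepsilon^{-2}\log(n/\varepsilon))$ uses of the channel. We show that $O(\varepsilon^{-2})$ non-adaptive uses suffice. This bound does not depend on $n$, and it is optimal even among protocols with unlimited entanglement.

We then determine the norms in which entanglement is unnecessary. The bound $O(\varepsilon^{-2})$ holds in $\ell_p$, uniformly in $n$, if and only if $p\ge p_*=\log 16/\log(8/5)\approx5.90$. We also find the exact exponent for every $1<p<p_*$. As a consequence, an $s$-sparse channel with unknown support can be learned in diamond norm from $O(s^{\log_4 10}/\varepsilon^2)$ uses, where $\log_410\approx1.66$. The previous bound was $O(s^2\varepsilon^{-2}\log(ns/\varepsilon))$. For $\varepsilon\le c/\sqrt{\log s}$ we prove a lower bound that matches up to a constant, even for adaptive protocols.

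## 1 Introduction

A Pauli channel draws a string $z\in\{I,X,Y,Z\}^n$ from a distribution $P$ and applies the corresponding Pauli operator to $n$ qubits. It is the standard noise model in quantum error correction, and estimating the error rates $P$ is a basic problem in quantum learning theory. If each qubit is entangled with a noiseless ancilla, superdense coding (Bennett and Wiesner, 1992) reveals $z$ exactly. The problem then becomes classical distribution estimation, and $\Theta(\varepsilon^{-2})$ uses of the channel are necessary and sufficient for error $\varepsilon$ in $\ell_2$ or $\ell_\infty$.

Ancillas and entangling gates are costly, so one would like to use only single-qubit preparations and measurements. Measuring the qubits in Pauli bases reveals just $n$ of the $2n$ bits of $z$. Flammia and O'Donnell (2021) showed that $O(\varepsilon^{-2}\log(n/\varepsilon))$ such probes nevertheless give $\ell_\infty$ error $\varepsilon$. When the total error probability is $\eta$, they obtain error $\varepsilon\eta$ from $O(\varepsilon^{-2}\eta^{-1}\log(n/\varepsilon))$ probes.

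These results leave the cost of giving up entanglement undetermined. In $\ell_\infty$, their gap to the entangled rate is logarithmic and grows with $n$. In stronger norms, including the diamond norm, it is polynomial.

**Our contributions.** We give a non-adaptive scheme that, from $m$ unentangled probes, estimates every Pauli channel with error $O(\sqrt{\eta/m})$ in the $\ell_{p_*}$ norm, where $p_*\approx5.90$. This removes the factor $\log(n/\varepsilon)$ from both bounds above. By Hölder's inequality it also gives polynomial improvements in $\ell_2$ and, for sparse channels, in diamond norm. We prove that all the resulting exponents are optimal, even for adaptive schemes with separable measurements. Table 1 compares the bounds.

| Loss and class | Unentangled, previous | Unentangled, this paper | Entangled |
|---|---|---|---|
| $\ell_\infty$, all channels | $O(\varepsilon^{-2}\log\frac n\varepsilon)$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
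| $\ell_2$, all channels | $O(\varepsilon^{-4}\log\frac n\varepsilon)$ | $\tilde\Theta(\varepsilon^{-\log_210})$ | $\Theta(\varepsilon^{-2})$ |
| diamond, $s$-sparse | $O(s^2\varepsilon^{-2}\log\frac{ns}\varepsilon)$ | $\Theta(s^{\log_410}\varepsilon^{-2})$ | $\Theta(s\varepsilon^{-2})$ |

*Table 1: Number of channel uses. The previous bounds are those implied by the $\ell_\infty$ guarantee of Flammia and O'Donnell (2021). Our $\ell_2$ lower bound is for large $n$ and loses powers of $\log(1/\varepsilon)$. Our diamond-norm lower bound requires $\varepsilon\le c/\sqrt{\log s}$.*

The main step concerns variances. Each error rate $P(x)$ has many unbiased estimators. We show that they can be chosen, depending on $P$, so that the sum over all $4^n$ strings of their second moments raised to the power $p_*/2$ is bounded by a constant. We then show how to make nearly the same choice from a number of samples that does not depend on $n$.

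**Notation and setup.** We identify $\{I,X,Y,Z\}$ with $\mathcal A=\mathbb F_2^2$, with $I=0$. For $z\in\mathcal A^n$, let $\sigma_z$ be the Pauli operator and $|z|$ the number of nonzero letters. The all-zero string is $\mathbf 0$, and $e_a$ is the point mass at $a$. The channel with error rates $P$ is
$$\mathcal E_P(\omega)=\sum_z P(z)\,\sigma_z\omega\sigma_z .$$
The diamond distance between $\mathcal E_P$ and $\mathcal E_{P'}$ equals $\|P-P'\|_1$ (Sacchi, 2005). For $\eta\in(0,1]$ define
$$\mathcal P_\eta=\{P:\ P(\mathbf 0)\ge1-\eta\},\qquad \mathcal P_{\eta,s}=\{P\in\mathcal P_\eta:\ |\mathrm{supp}(P)|\le s\}.$$
The learner is given $\eta$. The choice $\eta=1$ places no restriction on $P$.

A *probe* prepares a product state, applies the channel once, and performs a separable measurement. The latter is a finite POVM whose elements are sums of tensor products of single-qubit positive operators. Preparations and measurements are noiseless. A *scheme* makes $m$ probes, each of which may depend on earlier outcomes and on private randomness, and outputs $\hat P$. The minimax risk is
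$$\mathsf R_p(\mathcal P,m)=\inf_{\text{schemes}}\ \sup_{P\in\mathcal P}\ \mathbb E\|\hat P-P\|_p .$$

Throughout, $M=\eta m$, and
$$q=\frac{\log4}{\log(8/5)}=2.949\ldots,\qquad p_*=2q,\qquad \kappa=\log_410=2-\frac2{p_*}.$$
The letters $c,C$ denote positive absolute constants, which we do not optimize.

We use Bernstein's inequality in the following form. Let $\zeta$ be the centered average of $m$ i.i.d. variables that have variance at most $V$ and lie within $B$ of their mean. Then
$$\mathbb P(|\zeta|>t)\le2\exp\Big(-\frac{mt^2}{2V+2Bt/3}\Big),\qquad (\mathbb E|\zeta|^6)^{1/6}\le C\Big(\sqrt{\frac Vm}+\frac Bm\Big).\tag{1}$$

**Related works.** Flammia and Wallman (2020) estimate Pauli channels in the presence of preparation and measurement noise. Harper, Yu and Flammia (2021) treat sparse channels whose support is random. Fawzi, Oufkir and Stilck França (2025) prove diamond-norm lower bounds for protocols that have no ancillas but may entangle the $n$ qubits with one another. Estimating the eigenvalues of the channel is a different task, which requires exponentially many ancilla-free experiments (Chen, Zhou, Seif and Jiang, 2022; Chen, Oh, Zhou, Huang and Jiang, 2024).

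The closest work is Flammia and O'Donnell (2021), who reduce the problem to population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). We use their random probes, and their estimator is the default member of the family that we tune. O'Donnell and Sharma (2025) extend that approach to noisy preparations and measurements. Ivashkov et al. (2026) use it to learn the structure of Lindbladians.

Our first stage uses a technique of Chen, Kairouz and Özgür (2021) for sparse estimation under communication constraints. They remove the ambient dimension by listing candidate symbols on one batch of samples and using the list only when decoding a second batch.

The constant $10$ also appears in state tomography with single-qubit measurements, where the copy complexity is close to $10^n/\varepsilon^2$ (Yu, 2020; Acharya et al., 2025a,b). As in those works, our lower bound exploits the fact that a product measurement carries little information about a typical Pauli operator of large weight.

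**Organization.** Section 2 states the results. Section 3 describes the scheme and derives the upper bounds from a guarantee on its tuning stage, which is the subject of Section 4. Section 5 gives the lower bounds, and Section 6 lists open problems. The proofs of the lemmas are in the appendix.

## 2 Main Results

All of our upper bounds follow from the first theorem.

**Theorem 1.** *For all $n,m\ge1$ and $\eta\in(0,1]$ there is a non-adaptive scheme with $m$ probes whose output $\hat P\in\mathcal P_\eta$ satisfies*
$$\sup_{P\in\mathcal P_\eta}\mathbb E\|\hat P-P\|_{p_*}\le C\sqrt{\frac\eta m}.$$
*The scheme prepares single-qubit Pauli eigenstates and measures each qubit in a Pauli basis. It computes a succinct description of $\hat P$ in $O(m^3n)$ arithmetic operations.*

The next theorem shows that $p_*$ cannot be decreased, and identifies the exponent below it.

**Theorem 2.** *Let $M=\eta m\ge20$.*

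1. *For $p_*\le p\le\infty$ and every $n\ge1$,*
$$c\sqrt{\eta/m}\ \le\ \mathsf R_p(\mathcal P_\eta,m)\ \le\ C\sqrt{\eta/m}.$$
2. *For $1\le p<p_*$,*
$$\frac{c}{\sqrt{\log M}}\,\eta M^{-(1-1/p)/\kappa}\ \le\ \mathsf R_p(\mathcal P_\eta,m)\ \le\ C\eta M^{-(1-1/p)/\kappa}.$$
*The upper bound holds for every $n$, and the lower bound for $n\ge\log_{10}M$.*

For $p=1$, which is the diamond norm, no dimension-free convergence is possible without further assumptions. Sparsity restores it.

**Theorem 3.** *Let $4\le s\le4^n$. For every $m$,*
$$\mathsf R_1(\mathcal P_{\eta,s},m)\le C\sqrt{\frac{s^\kappa\eta}{m}},$$
*and a non-adaptive scheme attains this bound. If $\eta m\ge s^\kappa\log_2s$, then also*
$$\mathsf R_1(\mathcal P_{\eta,s},m)\ge c\sqrt{\frac{s^\kappa\eta}{m}}.$$
*For arbitrary $P\in\mathcal P_\eta$, the same scheme has expected $\ell_1$ error at most $C\sqrt{s^\kappa\eta/m}+2\,\mathrm{tail}_s(P)$. Here $\mathrm{tail}_s(P)$ is the mass outside the $s$ most likely strings.*

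Since the minimax risk is non-increasing in $m$, these theorems can be restated as follows.

**Corollary 4 (Sample complexity).** *Consider the least number of probes that achieves a given expected error.*

1. *For $\ell_\infty$ error $\varepsilon\eta$ over $\mathcal P_\eta$, with $\varepsilon\le c$, it is $\Theta(\varepsilon^{-2}\eta^{-1})$.*
2. *For $\ell_2$ error $\varepsilon$ over all channels, it is $O(\varepsilon^{-\log_210})$. For large $n$ this is tight up to powers of $\log(1/\varepsilon)$.*
3. *For diamond error $\varepsilon$ over $s$-sparse channels, it is $O(s^\kappa/\varepsilon^2)$. This is tight up to a constant when $\varepsilon\le c/\sqrt{\log s}$.*

## 3 A Three-stage Scheme

The scheme lists the candidate strings (*localization*), chooses an unbiased estimator for each candidate (*tuning*), and evaluates the estimators on fresh data (*estimation*). Only the classical processing is sequential. All probes can be fixed in advance.

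**Probing.** Let $b\in\mathcal A\setminus\{0\}$. Prepare a qubit in the $+1$ eigenstate of $\sigma_b$, and measure $\sigma_b$ after the channel. The outcome is $+1$ exactly when the error $z_i$ on that qubit lies in $\{0,b\}$. We therefore observe the unordered pair
$$y_i=\{z_i,\ z_i+b\}.$$
A *random probe* chooses $b$ uniformly and independently for each qubit. Given $z$, the pairs $y_1,\dots,y_n$ are then independent, and $y_i$ is uniform over the three pairs that contain $z_i$.

**Unbiased estimators.** Let $a$ be a letter and $r$ a distribution on $\mathcal A$. For a pair $y$ whose two letters differ by $b$, define
$$g_{a,r}(y)=r(a)+\tfrac32\big(\mathbf 1\{a\in y\}-r(a)-r(a+b)\big).\tag{2}$$
The distribution $r$ is a guess for the law of the letter, and acts as a control variate. For a distribution $\pi$ on $\mathcal A$, let $\mathbb E_\pi$ denote expectation over the pair observed when the letter has law $\pi$. Put
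$$\phi_a(\pi)=\pi(a)^2+\tfrac34\big(1-\|\pi\|_2^2\big).$$

**Lemma 5.** *For all $a$, $r$ and $\pi$ the following hold.*

1. *$\mathbb E_\pi g_{a,r}=\pi(a)$ and $\|g_{a,r}\|_\infty\le(3-r(a))/2$.*
2. *$\mathbb E_\pi g_{a,r}^2\le\phi_a(\pi)+\|r-\pi\|_2^2$ and $\phi_a(\pi)\le(1+\pi(a))/2$.*
3. *The default estimator $g_{a,e_a}$ equals $1$ on pairs containing $a$ and $-1/2$ on the others, and $\mathbb E_\pi g_{a,e_a}^2=(1+\pi(a))/2$.*
4. *For $a'\ne a$, the function $g_{a',e_a}$ equals $0$ on pairs containing $a$ and $\pm3/2$ on the others.*

By conditional independence, any guesses $r_1,\dots,r_n$ give an unbiased estimator of $P(x)$:
$$\psi_x(y)=\prod_{i=1}^n g_{x_i,r_i}(y_i),\qquad \mathbb E[\psi_x(y)\mid z]=\mathbf 1\{z=x\}.\tag{3}$$
Flammia and O'Donnell use the default in every coordinate. If $P$ is concentrated on $\mathbf 0$, that choice has variance about $1/2$ for every string of weight one. The tuning stage prevents so many variances from being large at once.

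**Decoding.** We describe the scheme with $4m$ probes, which affects only the constant in Theorem 1. We may assume that $M\ge M_0$ for a sufficiently large absolute constant $M_0$. Otherwise the output $e_{\mathbf 0}$ already has error at most $2\eta\le2\sqrt{M_0}\sqrt{\eta/m}$. Set
$$\Gamma=M^{1/4},\qquad \tau=\eta/\Gamma,\qquad \alpha=\eta M^{-1/\kappa}.$$

> **Algorithm 1: Three-stage estimation**
>
> 1. *Localization.* Make $m$ probes with $b=Z$ on every qubit, and $m$ probes with $b=X$ on every qubit. Let $L$ be the set of strings $x\ne\mathbf 0$ that are consistent with at least one outcome from each group.
> 2. *Tuning.* Make $m$ random probes. For each $x\in L$, compute $\psi_x$ by Algorithm 2. Let $\psi_{\mathbf 0}$ use the default in every coordinate.
> 3. *Estimation.* Make $m$ further random probes, and let $\tilde P(x)$ be the average of $\psi_x$ over them. Set $\bar P(\mathbf 0)=\tilde P(\mathbf 0)$. For $x\neq\mathbf 0$, set $\bar P(x)=\min(\tilde P(x),\eta)$ if $x\in L$ and $\tilde P(x)>2\alpha$, and $\bar P(x)=0$ otherwise.
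> 4. Return the point $\hat P\in\mathcal P_\eta$ nearest to $\bar P$ in $\ell_{p_*}$.

A pair with difference $Z$ meets a pair with difference $X$ in exactly one letter. Hence one outcome from each localization group determines exactly one string, and $|L|\le m^2$. The number of distinct outcomes in a group is at most one more than the number of its probes with $z\ne\mathbf 0$. Also, a string $x\neq\mathbf 0$ is listed whenever it occurs as the error in both groups. Therefore
$$\mathbb E|L|\le(1+M)^2,\qquad \mathbb P(x\notin L)\le2e^{-mP(x)}\quad(x\neq\mathbf 0).\tag{4}$$

Algorithm 2 defines $\psi_x$ for every $x\ne\mathbf 0$, although we compute it only on $L$. Let $V(x)$ be the second moment of $\psi_x$ on a fresh random probe, with the tuning data held fixed.

**Lemma 6 (Tuning).** *Each $\psi_x$ has the form (3) and satisfies $\|\psi_x\|_\infty\le3\Gamma$. There are numbers $w_x\ge0$, determined by $P$ and the tuning data, such that*
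$$\sum_{x\ne\mathbf 0}w_x^q\le21\,\eta^q\quad\text{always},$$
*and, for each $x\neq\mathbf 0$,*
$$\mathbb P\big(V(x)>4\tau+2w_x\big)\le M^{-6}.$$

The terms $w_x$ produce an error of order $\sqrt{\eta/m}$ in $\ell_{2q}$. The term $\tau$ produces noise of order $\sqrt{\tau/m}=\eta M^{-5/8}$. This lies below the threshold $\alpha$, because $1/\kappa=0.602\ldots<5/8$. The next lemma makes the calculation precise.

**Lemma 7.** *$\mathbb E\|\bar P-P\|_{p_*}^{p_*}\le C(\eta/m)^{p_*/2}$.*

Since $P\in\mathcal P_\eta$, we have $\|\hat P-P\|_{p_*}\le2\|\bar P-P\|_{p_*}$. The optimality conditions for the projection give
$$\hat P(x)=\max\big(\bar P(x)-\theta,\ (1-\eta)\mathbf 1\{x=\mathbf 0\}\big),$$
where $\theta$ is chosen so that the entries sum to one. Thus $\hat P$ is constant outside $L\cup\{\mathbf 0\}$, and it can be found by sorting. Tuning and estimation take $O(mn)$ operations per listed string. This proves Theorem 1.

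**Other norms.** For $p\ge p_*$ we have $\|\cdot\|_p\le\|\cdot\|_{p_*}$. For $p<p_*$, Hölder's inequality and $\|\hat P-P\|_1\le2\eta$ give
$$\|\hat P-P\|_p\le(2\eta)^{1-\lambda}\|\hat P-P\|_{p_*}^{\lambda},\qquad \lambda=\frac{1-1/p}{1-1/p_*}=\frac{2(1-1/p)}\kappa .$$
Jensen's inequality now yields the upper bounds in Theorem 2.

**Sparse channels.** Let $S$ and $T$ index the $s$ largest entries of $P$ and $\hat P$, respectively. Let $\hat P_T$ be the restriction of $\hat P$ to $T$. Since $\hat P(S\setminus T)\le\hat P(T\setminus S)$,
$$P(S\setminus T)\le P(T\setminus S)+\sum_{x\in S\triangle T}|\hat P(x)-P(x)|.$$
It follows that
$$\begin{aligned}\|\hat P_T-P\|_1&\le2\sum_{x\in T}|\hat P(x)-P(x)|+\sum_{x\in S}|\hat P(x)-P(x)|+\mathrm{tail}_s(P)\\&\le3s^{\kappa/2}\|\hat P-P\|_{p_*}+\mathrm{tail}_s(P).\end{aligned}$$
Normalizing $\hat P_T$ at most doubles this error. This proves the upper bounds in Theorem 3.

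## 4 Tuning the Estimators

### 4.1 A one-qubit inequality

Suppose that $g_1,\dots,g_{i-1}$ have been chosen for the prefix $x_{<i}$. For a fresh error $z\sim P$ and its observation $y$, define
$$W_{i-1}(y)=\prod_{j<i}g_j(y_j)^2,\qquad V_{i-1}=\mathbb E\,W_{i-1}(y),\qquad \mu_i(a)=\mathbb E\big[W_{i-1}(y)\mathbf 1\{z_i=a\}\big].$$
Let $\pi_i=\mu_i/V_{i-1}$, and take $\pi_i$ to be uniform if $V_{i-1}=0$. Conditional independence gives
$$V_i=V_{i-1}\,\mathbb E_{\pi_i}g_i^2.\tag{5}$$

The natural guess is thus the reweighted marginal $r_i=\pi_i$, which multiplies the second moment by at most $\phi_{x_i}(\pi_i)$. We cannot afford an estimation error in each of the $n$ coordinates, so we keep the default whenever $x_i$ is very likely under $\pi_i$. Accordingly, put
$$\rho_a(\pi)=\begin{cases}(1+\pi(a))/2,&\pi(a)>2/3,\\ \phi_a(\pi),&\text{otherwise.}\end{cases}$$
Lemma 5 gives $\phi_a\le\rho_a$.

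**Lemma 8.** *Every distribution $\pi$ on $\mathcal A$ satisfies $\sum_a\rho_a(\pi)^q\le1$.*

Equality holds at the point masses. It also holds at the uniform distribution, where $\rho_a=5/8$ for all four letters. This second case determines the value of $q$.

### 4.2 Tuning from data

Split the tuning probes into $K=\lceil3\log M\rceil$ batches of size $\lfloor m/K\rfloor$. The procedure below moves to a fresh batch after each *tuned* step, and reuses the current batch through any number of default steps. Its first line needs no data, and makes $\psi_x$ vanish on error-free probes.

> **Algorithm 2: Tuning for a string $x\ne\mathbf 0$**
>
> Let $i_0$ be the first index with $x_{i_0}\neq0$. Set $g_i=g_{x_i,e_0}$ for $i\le i_0$.
>
> Set $\Lambda=1$ and $\ell=1$. For $i=i_0+1,\dots,n$:
>
> 1. For each $a\in\mathcal A$, let $\hat\mu_i(a)$ be the average of $W_{i-1}(y)\,g_{a,e_{x_i}}(y_i)$ over batch $\ell$. Let $\hat V_{i-1}=\sum_a\hat\mu_i(a)$.
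> 2. If $\hat V_{i-1}\ge\tau$, let $\hat\pi_i$ be the Euclidean projection of $\hat\mu_i/\hat V_{i-1}$ onto the simplex.
> 3. If $\hat V_{i-1}\ge\tau$, $\Lambda\le\Gamma$ and $\hat\pi_i(x_i)<3/4$, make a tuned step: set $g_i=g_{x_i,\hat\pi_i}$, multiply $\Lambda$ by $(3-\hat\pi_i(x_i))/2$, and increase $\ell$ by one.
> 4. Otherwise use the default $g_i=g_{x_i,e_{x_i}}$.
>
> Return $\psi_x=\prod_i g_i$.

Write $\Lambda_i$ for the value of $\Lambda$ after step $i$, with $\Lambda_{i_0}=1$. By Lemma 5, for all $i\ge i_0$,
$$1\le\Lambda_i\le\tfrac32\Gamma,\qquad \|W_i\|_\infty\le\tfrac94\Lambda_i^2.\tag{6}$$
A tuned step multiplies $\Lambda$ by more than $9/8$. There are therefore at most $1+\log\Gamma/\log(9/8)\le K-1$ tuned steps, and the batches do not run out.

We call the steps that use one batch an *epoch*. An epoch may contain almost all $n$ coordinates, so a union bound over its steps would reintroduce $\log n$. However, within an epoch the weight of a sample drops by a factor of four whenever $x_i\notin y_i$. This lets us express all the statistics through a few bounded monotone sequences, whose averages converge uniformly regardless of their length.

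**Lemma 9.** *Fix $x\ne\mathbf 0$ and $\ell$, and condition on the batches before batch $\ell$. Suppose that epoch $\ell$ starts after step $i_1$ and that $\Lambda_{i_1}V_{i_1}\le2\eta$. Then, with probability at least $1-M^{-7}$, every step $i$ of the epoch satisfies*
$$\|\hat\mu_i-\mu_i\|_\infty\le\Delta:=\eta M^{-1/3}.$$

In the appendix we combine Lemmas 8 and 9 to prove Lemma 6.

## 5 Lower Bounds for Adaptive Schemes

The hard channels act on $k$ qubits. With probability $\eta$ they apply an error from a slight perturbation of the uniform distribution on $\mathcal A^k$.

There are $3^w$ Pauli operators with a given support of size $w$, and a product probe must divide its information among them. Each of their Fourier coefficients can therefore hide a perturbation of squared size about $3^w/M$. These squared sizes add up to
$$\frac1M\sum_w\binom kw9^w=\frac{10^k}M.$$

**Lemma 10.** *Let $1\le k\le n$ and $M\ge2k\,10^k$, and let $S_k=\mathcal A^k\times\{0\}^{n-k}$. For every scheme with $m$ probes there is $P\in\mathcal P_\eta$, supported on $S_k$, such that*
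$$\mathbb E\sum_{x\in S_k}|\hat P(x)-P(x)|\ge\frac{\eta}{135}\sqrt{\frac{10^k}{M}}.$$

For Theorem 3, take $k=\lfloor\log_4s\rfloor$. Then $|S_k|\le s$, $10^k\ge s^\kappa/10$, and $2k10^k\le s^\kappa\log_2s$. The lower bound follows.

For Theorem 2, Hölder's inequality on $S_k$ gives
$$\mathsf R_p(\mathcal P_\eta,m)\ge\frac\eta{135}\,4^{-k(1-1/p)}\sqrt{\frac{10^k}M}.$$
The choice $k=1$ proves the first part. For the second, take the largest $k$ with $2k10^k\le M$. Then $k\le\log_{10}M$, $4^k\le M^{1/\kappa}$, and $10^k/M\ge1/(40k)$. This completes the proof of Theorem 2.

## 6 Concluding Remarks and Open Problems

Product probes attain the entangled rate for Pauli error estimation in $\ell_p$, uniformly in $n$, when $p\ge p_*$. For $1<p<p_*$, and for sparse channels in diamond norm, their sample complexity is governed by the exponent $\log_410$. In the regimes covered by our lower bounds, adaptivity does not improve these exponents.

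Two gaps remain. The second part of Theorem 2 is tight only up to a factor $\sqrt{\log M}$. Also, our diamond-norm lower bound does not cover constant $\varepsilon$ as $s$ grows. Both gaps arise because the perturbation in Lemma 10 must keep $4^k$ probabilities nonnegative. We do not know whether an estimator can exploit this constraint to lower the exponent at constant accuracy.

The model also invites extensions. One may allow entanglement within small blocks of qubits, or several applications of the channel between preparation and measurement. Lemma 10 covers neither. Our upper bounds assume noiseless preparations and measurements, and O'Donnell and Sharma (2025) give evidence that constant noise in them forces $\exp(\Omega(n^{1/3}))$ uses for general channels.

Finally, our constants are large, and our decoder is slower than that of Flammia and O'Donnell. It would be useful to attain the same rates in time nearly linear in the size of the data.

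## Appendix A: Missing Proofs

### Proof of Lemma 5

Given $b$, the pair contains $a$ with probability $\theta_b=\pi(a)+\pi(a+b)$. We have
$$\sum_{b\neq0}\theta_b=1+2\pi(a),\qquad \sum_{b\ne0}\big(r(a)+r(a+b)\big)=1+2r(a).$$
Averaging (2) over $b$ gives $\mathbb E_\pi g_{a,r}=\pi(a)$.

For a given $b$, the function $g_{a,r}$ takes the two values $\frac32-t$ and $-t$, where
$$t=\tfrac12\big(r(a)+3r(a+b)\big)\in\big[\tfrac12r(a),\ \tfrac32-r(a)\big].$$
This proves the bound on $\|g_{a,r}\|_\infty$.

Given $b$, the function $g_{a,\pi}$ has mean $\pi(a)$ and variance $\frac94\theta_b(1-\theta_b)$. Any two distinct letters are separated by exactly two of the three pairings of $\mathcal A$. Hence $\sum_b\theta_b(1-\theta_b)=1-\|\pi\|_2^2$, and so $\mathbb E_\pi g_{a,\pi}^2=\phi_a(\pi)$.

The difference $g_{a,r}-g_{a,\pi}$ depends only on $b$. It equals $-\frac32(r-\pi)(a+b)$ minus the mean of this quantity over $b$. It is therefore orthogonal to $g_{a,\pi}$, and its second moment is at most $\frac34\|r-\pi\|_2^2$. This proves the first inequality of part 2. The second follows from $\|\pi\|_2^2\ge\pi(a)^2+(1-\pi(a))^2/3$.

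Parts 3 and 4 follow by substitution in (2). For the second moment in part 3, the conditional value is $1$ when the letter is $a$, and $\frac13+\frac23\cdot\frac14=\frac12$ otherwise. ∎

### Proof of Lemma 8

*Case 1: some letter $a$ has $\pi(a)>2/3$.* Put $t=1-\pi(a)<1/3$. For $a'\ne a$,
$$\rho_{a'}(\pi)=\phi_{a'}(\pi)\le\tfrac14\pi(a')^2+\tfrac34\big(1-\pi(a)^2\big)\le\tfrac14t^2+\tfrac34(2t-t^2)\le\tfrac32t.$$
The sum is thus at most
$$H(t)=(1-t/2)^q+3(3t/2)^q.$$
The function $H$ is convex and $H(0)=1$. Since $q>2.94$,
$$H(1/3)=(5/6)^q+3\cdot2^{-q}<0.59+0.40<1.$$
So $H\le1$ on $[0,1/3]$.

*Case 2: every letter has $\pi(a)\le2/3$.* Then $\rho_a=\phi_a$ for all $a$, and $\|\pi\|_2^2\le5/9$. Put
$$U=\sum_a\big(\pi(a)-\tfrac14\big)^2=\|\pi\|_2^2-\tfrac14\le\tfrac{11}{36},$$
$$d_a=\phi_a(\pi)-\tfrac58=\big(\pi(a)^2-\tfrac1{16}\big)-\tfrac34U.$$
We have $\sum_ad_a=-2U$. Lemma 5 gives $d_a\le\frac56-\frac58=\frac5{24}$. Moreover,
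$$\sum_ad_a^2=\sum_a\big(\pi(a)-\tfrac14\big)^2\big(\pi(a)+\tfrac14\big)^2+\tfrac34U^2\le\Big(\tfrac{121}{144}+\tfrac{33}{144}\Big)U=\tfrac{77}{72}U.$$
Expanding the cube,
$$\sum_a\phi_a^3-4\big(\tfrac58\big)^3=\tfrac{75}{64}\sum_ad_a+\sum_a\big(\tfrac{15}8+d_a\big)d_a^2\le\Big(-\tfrac{75}{32}+\tfrac{25}{12}\cdot\tfrac{77}{72}\Big)U\le0.$$
Since $q<3$, the power mean inequality gives $\sum_a\phi_a^q\le4(5/8)^q=1$. ∎

### Proof of Lemma 9

The earlier batches determine $i_1$ and $g_1,\dots,g_{i_1}$, and batch $\ell$ is independent of them. For $j\ge i_1$ let
$$W_j^\circ(y)=W_{i_1}(y)\cdot4^{-|\{i:\ i_1<i\le j,\ x_i\notin y_i\}|}.$$
This is the weight obtained by using only defaults after step $i_1$. Every step $i$ of the epoch, including the last, has $W_{i-1}=W_{i-1}^\circ$.

For each of the six pairs $o\subset\mathcal A$ define
$$F_{j,o}(y)=\sum_{i_1<i\le j}W_{i-1}^\circ(y)\,\mathbf 1\{y_i=o,\ x_i\notin o\}.$$
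These functions are nonnegative and non-decreasing in $j$. By telescoping,
$$\sum_oF_{j,o}=\tfrac43\big(W_{i_1}-W_j^\circ\big).\tag{7}$$
By Lemma 5, $g_{a,e_{x_i}}(o)=\mathbf 1\{a=x_i\}$ whenever $x_i\in o$. Hence
$$W_{i-1}^\circ\,g_{a,e_{x_i}}(y_i)=\mathbf 1\{a=x_i\}W_{i-1}^\circ+\sum_o\big(g_{a,e_{x_i}}(o)-\mathbf 1\{a=x_i\}\big)(F_{i,o}-F_{i-1,o}).\tag{8}$$

During the epoch, the left side of (8) has empirical mean $\hat\mu_i(a)$ and true mean $\mu_i(a)$. By (7), the right side is a linear combination of $W_{i_1}$ and twelve of the functions $F_{j,o}$, with bounded coefficients. It therefore suffices to control the empirical means of $W_{i_1}$ and of all the $F_{j,o}$.

By (6), (7) and the hypothesis, each of these functions takes values in $[0,3\Lambda_{i_1}^2]\subseteq[0,7\Gamma^2]$. Its mean is at most $\frac43V_{i_1}\le3\eta$, and its second moment is at most
$$4\Lambda_{i_1}^2V_{i_1}\le12\Gamma\eta.$$
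The batch has at least $cM/(\eta\log M)$ samples. By (1), the empirical mean of any one function deviates by more than $\eta M^{-0.35}$ with probability at most $2\exp(-cM^{0.05}/\log M)$.

Now fix $o$ and divide $[0,3\eta]$ into $\lceil3M\rceil$ intervals of length at most $\eta/M$. For each interval, retain the first and the last index $j$ for which $\mathbb EF_{j,o}$ lies in it, if there are any. Every $F_{j,o}$ lies pointwise between two retained functions whose means differ by at most $\eta/M$.

Take a union bound over $W_{i_1}$ and the $O(M)$ retained functions. For $M\ge M_0$, with probability at least $1-M^{-7}$, the deviations of $W_{i_1}$ and of all the $F_{j,o}$ are at most $\eta M^{-0.35}+\eta/M$. By (8), this implies
$$\|\hat\mu_i-\mu_i\|_\infty\le C\eta M^{-0.35}\le\Delta.\qquad∎$$

### Proof of Lemma 6

The form (3) is immediate, and (6) gives $\|\psi_x\|_\infty\le\frac94\Gamma$. Define
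$$w_x=V_{i_0}\prod_{i>i_0}\rho_{x_i}(\pi_i).$$

**Summability.** Fix the tuning data, the index $i_0$, and the letter $x_{i_0}$. The function $g_j$ depends on $x$ only through $x_{\le j}$, so $\pi_i$ depends on $x$ only through $x_{<i}$. Sum $w_x^q$ over $x_n$, then over $x_{n-1}$, and so on down to $x_{i_0+1}$. By Lemma 8, the result is at most $V_{i_0}^q$.

By parts 3 and 4 of Lemma 5, $V_{i_0}=\frac32\nu_{i_0}$, where
$$\nu_i=\sum_zP(z)\,2^{-|z_{<i}|}\,\mathbf 1\{z_i\ne0\}.$$
We have $\nu_i\le\eta$, and a geometric sum gives $\sum_i\nu_i\le2\eta$. There are three choices of $x_{i_0}$, so
$$\sum_{x\ne\mathbf 0}w_x^q\le3\big(\tfrac32\big)^q\sum_i\nu_i^q\le6\big(\tfrac32\big)^3\eta^q\le21\eta^q.$$

**One step.** Fix $x\ne\mathbf 0$. By Lemma 9, with probability at least $1-KM^{-7}\ge1-M^{-6}$, every epoch that starts with $\Lambda_{i_1}V_{i_1}\le2\eta$ satisfies $\|\hat\mu_i-\mu_i\|_\infty\le\Delta$ throughout. We work on this event.

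Consider a step $i$ in such an epoch. We have $|\hat V_{i-1}-V_{i-1}|\le4\Delta$, and $\Delta/\tau=M^{-1/12}$. If $\hat V_{i-1}\ge\tau$, then $0<V_{i-1}\le2\hat V_{i-1}$. Since projection onto the simplex is a contraction,
$$\delta_i:=\|\hat\pi_i-\pi_i\|_2\le\frac{\|\hat\mu_i-\mu_i\|_2+|\hat V_{i-1}-V_{i-1}|}{\hat V_{i-1}}\le\frac{6\Delta}{\hat V_{i-1}}\le6M^{-1/12}.\tag{9}$$
In particular $V_{i-1}\delta_i^2\le72\Delta^2/\tau=\beta\tau$, where $\beta=72M^{-1/6}$.

At a tuned step, (5) and Lemma 5 now give
$$V_i\le V_{i-1}\rho_{x_i}(\pi_i)+\beta\tau.\tag{10}$$
They also give
$$\frac{\Lambda_iV_i}{\Lambda_{i-1}V_{i-1}}\le\Big(\frac{3-\pi_i(x_i)}2+\frac{\delta_i}2\Big)\Big(\frac{1+\pi_i(x_i)}2+\delta_i^2\Big)\le1+3\delta_i,\tag{11}$$
where we used $(3-u)(1+u)\le4$. At a default step, $V_i\le V_{i-1}$ and $\Lambda_i=\Lambda_{i-1}$.

**Induction over the epochs.** Initially $\Lambda_{i_0}V_{i_0}\le\frac32\eta$. There are fewer than $K$ tuned steps, and $(1+18M^{-1/12})^K\le4/3$ for $M\ge M_0$. By (11) and induction, every epoch starts with $\Lambda_{i_1} V_{i_1}\le2\eta$. The one-step estimates therefore apply in all epochs, and $\Lambda_iV_i\le2\eta$ for all $i\ge i_0$.

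**Conclusion.** Suppose that $V(x)=V_n>4\tau$. Since $\rho_a\le1$, (10) shows that the total increase of $V_i$ after step $i_0$ is at most $K\beta\tau\le\tau$. Hence $V_i>3\tau$ for all $i\ge i_0$. Every step then has
$$\hat V_{i-1}\ge\tau\qquad\text{and}\qquad\Lambda_{i-1}\le\frac{2\eta}{3\tau}<\Gamma.$$

A default step can thus occur only when $\hat\pi_i(x_i)\ge3/4$. By (9), this implies $\pi_i(x_i)>2/3$, and so $V_i=V_{i-1}\rho_{x_i}(\pi_i)$ exactly.

At a tuned step, (10) and $V_i>\tau$ give $(1-\beta)V_i\le V_{i-1}\rho_{x_i}(\pi_i)$. Multiplying over all steps,
$$V_n\le(1-\beta)^{-K}w_x\le2w_x.$$
So $V(x)\le4\tau+2w_x$ holds on the whole event. ∎

### Proof of Lemma 7

Write $p=p_*=2q<6$. The target bound is a constant multiple of $(\eta/m)^q=\eta^pM^{-q}$.

**The identity.** The function $\psi_{\mathbf 0}$ equals $1$ when $z=\mathbf 0$, and always lies within $3/2$ of $1$. Its variance is therefore at most $9\eta/4$. By (1) and $M\ge1$,
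$$\mathbb E|\bar P(\mathbf 0)-P(\mathbf 0)|^p\le C(\eta/m)^q.$$

**Unlisted strings.** By (4), their expected contribution is at most
$$2\sum_{x\ne\mathbf 0}P(x)^pe^{-mP(x)}\le2\eta\sup_{t\ge0}t^{p-1}e^{-mt}\le C\eta^pM^{-(p-1)}\le C\eta^pM^{-q}.$$

**Listed strings.** For every $x\ne\mathbf 0$, let $\zeta_x$ be the average of $\psi_x$ over the estimation probes, minus $P(x)$. For $x\in L$, the error $|\bar P(x)-P(x)|$ is at most $\eta$. We claim that also
$$|\bar P(x)-P(x)|\le3\min(P(x),\alpha)+3|\zeta_x|\,\mathbf 1\{|\zeta_x|>\alpha\}.\tag{12}$$
Clipping at $\eta$ cannot increase the error, so there are two cases.

- If $x$ passes the threshold, the error is at most $|\zeta_x|$. If in addition $|\zeta_x|\le\alpha$, then $P(x)>\alpha$, and the first term of (12) covers the error.
- If $x$ does not pass, the error is $P(x)\le2\alpha+|\zeta_x|$. This is at most $3\alpha$ when $|\zeta_x|\le\alpha$, and at most $3|\zeta_x|$ otherwise.

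This proves (12). For its first term, the identity $(p-1)/\kappa=q$ gives
$$\sum_{x\neq\mathbf 0}\min(P(x),\alpha)^p\le\eta\alpha^{p-1}=\eta^pM^{-q}.$$

For the second term, condition on the tuning data. Call $x$ *failed* if $V(x)>4\tau+2w_x$. Otherwise call it *large* if $w_x>\tau$, and *small* if $w_x\le\tau$.

A large string has $V(x)\le6w_x$ and $\Gamma/m\le\sqrt{\tau/m}\le\sqrt{w_x/m}$. By (1), its conditional moment $\mathbb E|\zeta_x|^p$ is at most $C(w_x/m)^q$. By Lemma 6, these moments sum to at most $C(\eta/m)^q$.

A small string has $V(x)\le6\tau$. We have
$$\frac{m\alpha^2}\tau=M^{5/4-2/\kappa}\ge M^{0.04},\qquad \frac{m\alpha}\Gamma=M^{3/4-1/\kappa}\ge M^{0.14}.$$
So (1) bounds the conditional probability of $|\zeta_x|>\alpha$ by $M^{-6}$.

It remains to account for strings that are failed, or are small with $|\zeta_x|>\alpha$. For each $x$ this event has probability at most $2M^{-6}$ and is independent of $L$. Using the error bound $\eta$, such strings contribute at most
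$$2M^{-6}\eta^p\,\mathbb E|L|\le8\eta^pM^{-4}\le8\eta^pM^{-q}.$$
Adding the contributions proves the lemma. ∎

### Proof of Lemma 10

Identify $S_k$ with $\mathcal A^k$. For $t,z\in\mathcal A^k$, let $\chi_t(z)=1$ if $\sigma_t$ and $\sigma_z$ commute, and $\chi_t(z)=-1$ otherwise. We use the same notation for single letters. The functions $\chi_t$ are orthonormal under the uniform distribution on $\mathcal A^k$.

**The prior.** Let $\xi=(\xi_t)_{t\ne\mathbf 0}$ be independent uniform signs, and put
$$h_\xi=\sum_{t\ne\mathbf 0}a_t\xi_t\chi_t,\qquad a_t=\sqrt{\frac{3^{|t|}}{64M}},\qquad A^2=\sum_{t\neq\mathbf 0}a_t^2=\frac{10^k-1}{64M}\le\frac1{128k}.$$
Call $\xi$ *good* if $\|h_\xi\|_\infty\le1/2$. By Hoeffding's inequality, the probability $\delta$ that $\xi$ is not good satisfies
$$\delta\le2\cdot4^ke^{-1/(8A^2)}\le2\cdot4^ke^{-16k}<10^{-6}.$$
Define
$$P_\xi=(1-\eta)e_{\mathbf 0}+\eta\,4^{-k}\big(1+\mathbf 1\{\xi\text{ good}\}\,h_\xi\big).$$
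This is a member of $\mathcal P_\eta$ supported on $S_k$.

**One probe.** Refining a measurement can only help the learner. We may therefore assume that each outcome $o$ has an operator proportional to $\bigotimes_i(I+\sum_{b\ne0}v_{o,i,b}\sigma_b)$, with $\|v_{o,i}\|_2\le1$. The input is $\bigotimes_i\frac12(I+\sum_{b\ne0}u_{i,b}\sigma_b)$, with $\|u_i\|_2\le1$.

Given the error $z\in\mathcal A^k$, the outcome $o$ has probability
$$c_o\prod_{i\le k}\Big(1+\sum_{b\ne0}\chi_b(z_i)u_{i,b}v_{o,i,b}\Big)=c_o\sum_tf_t(o)\chi_t(z),\qquad f_t(o)=\prod_{i:\,t_i\ne0}u_{i,t_i}v_{o,i,t_i}.$$
The constant $c_o\ge0$ absorbs the factors from the other $n-k$ qubits. It is the probability of $o$ when $z$ is uniform, so $\sum_oc_o=1$. For every $T\subseteq[k]$,
$$\sum_{t:\ \mathrm{supp}(t)=T}f_t(o)^2=\prod_{i\in T}\sum_{b\neq0}u_{i,b}^2v_{o,i,b}^2\le1.\tag{13}$$

Let $\xi^t$ be $\xi$ with the sign $\xi_t$ reversed, and suppose that both are good. Each of $P_\xi$ and $P_{\xi^t}$ is at least $\eta/2$ times the uniform distribution, so under each the outcome $o$ has probability at least $\eta c_o/2$. The two probabilities differ by $2\eta a_tc_o|f_t(o)|$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one probe contributes at most
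$$8\eta a_t^2\sum_oc_of_t(o)^2.$$

**All probes.** Let $\mathbb Q_\xi$ be the law of the transcript under $P_\xi$, including the scheme's randomness. Let $N_t(\xi)$ be the expectation under $\mathbb Q_\xi$ of $\sum_oc_of_t(o)^2$, summed over the $m$ probes. When $\xi$ and $\xi^t$ are good, the chain rule gives
$$\mathrm{KL}(\mathbb Q_\xi\,\|\,\mathbb Q_{\xi^t})\le8\eta a_t^2N_t(\xi).$$
By (13), $\sum_{\mathrm{supp}(t)=T}N_t(\xi)\le m$ for every $\xi$. Pinsker's and Jensen's inequalities then give, for every nonempty $T$,
$$3^{-|T|}\sum_{\mathrm{supp}(t)=T}\mathbb E_\xi\,\mathrm{TV}(\mathbb Q_\xi,\mathbb Q_{\xi^t})\le2\delta+\sqrt{\frac12\cdot\frac{8\eta m}{64M}}\le\frac12.\tag{14}$$

Let $\xi'$ be drawn from the posterior of $\xi$, independently of $\xi$ given the transcript. Any guess of $\xi_t$ from the transcript is wrong with probability at least $\frac12\big(1-\mathbb E_\xi\mathrm{TV}(\mathbb Q_\xi,\mathbb Q_{\xi^t})\big)$. By (14), the average of $\mathbb P(\xi'_t\ne\xi_t)$ over the strings $t$ with any fixed nonempty support is at least $1/4$.

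**From squared error to $\ell_1$ error.** Let $D=h_\xi(z)-h_{\xi'}(z)$, where $z$ is uniform and independent of everything else. Since $a_t$ depends only on the support of $t$,
$$\mathbb ED^2=4\sum_{t\ne\mathbf 0}a_t^2\,\mathbb P(\xi'_t\neq\xi_t)\ge A^2.$$
A Rademacher sum of variance $A^2$ has fourth moment at most $3A^4$. Since $\xi'$ has the same law as $\xi$, this gives $\mathbb ED^4\le48A^4$. By Hölder's inequality,
$$\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac A7.$$

Define $\hat h$ on $\mathcal A^k$ by $\hat P=(1-\eta)e_{\mathbf 0}+\eta4^{-k}(1+\hat h)$. The pairs $(\hat h,\xi)$ and $(\hat h,\xi')$ have the same law, so the triangle inequality gives
$$\mathbb E|\hat h(z)-h_\xi(z)|\ge A/14.$$
By Cauchy–Schwarz, $\mathbb E\big[\mathbf 1\{\xi\text{ not good}\}|h_\xi(z)|\big]\le\sqrt\delta\,A$. Therefore
$$\mathbb E\sum_{x\in S_k}|\hat P(x)-P_\xi(x)|\ge\eta A\Big(\frac1{14}-\sqrt\delta\Big)\ge\frac{\eta A}{15}\ge\frac\eta{135}\sqrt{\frac{10^k}M}.$$
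Some value of $\xi$ attains at least this average. ∎
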